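# Well-behaved Online Load Balancing in Random Order: A Tight Cube-Root Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A schedule on related machines is *well-behaved* if no machine has a smaller workload than a slower machine. Li, Li and Wu [AAMAS 2019] showed that maintaining this property online costs a factor $\Omega(\sqrt m)$ in the makespan, where $m$ is the number of machines. Their proof needs the jobs to arrive in increasing order of size. We ask what well-behavior costs when the jobs arrive in uniformly random order.

We show that the optimal competitive ratio is $\Theta(m^{1/3})$. The lower bound holds for randomized algorithms, even when the sizes are independent and uniform in $[1,2]$. The upper bound is attained by a randomized algorithm for arbitrary speeds and sizes. It does not know the number of jobs, and its workloads are exactly well-behaved after every arrival. If machines may be run below their true speeds, as in the model of Li, Li and Wu, the algorithm is also truthful for selfish jobs. Finally, we show that a factor $\Omega(m^{1/4})$ is unavoidable even when the random order is revealed in advance, provided that well-behavior is required after every arrival.

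## 1 Introduction

In online load balancing on related machines, there are $m$ machines with speeds $s_1\ge\dots\ge s_m$. Jobs appear one at a time, and each must be placed irrevocably before the next is seen. A job of size $p$ occupies machine $i$ for time $p/s_i$. The *workload* $L_i$ of machine $i$ is the total size of its jobs, and the goal is to minimize the makespan $\max_i L_i/s_i$. Constant competitive ratios are known [3], also when the sizes are the private information of selfish jobs [7].

These algorithms may give a slow machine much more work than a fast one. Following Epstein, Levin and van Stee [6], a schedule is *well-behaved* if $s_i>s_{i'}$ implies $L_i\ge L_{i'}$. This is exactly the condition under which the machines can be paid so that none envies another [14]; see also [8].

Li, Li and Wu [13] brought the notion to the online setting. They proved that well-behaved algorithms have competitive ratio $\Omega(\sqrt m)$. They then obtained ratio $O(\log m)$ by waiving the requirement for machines whose speeds are within a factor $2$. For exactly well-behaved schedules, the only published guarantee we know of is the ratio $m$ obtained by using the fastest machine alone.

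### 1.1 Well-behaved Schedules in Random Order

The hard instance of [13] has $m$ nearly equal machines and $m$ nearly equal jobs. When the jobs arrive in increasing order, the job counts of the nonempty machines are forced to decrease strictly. When the same jobs arrive in decreasing order, giving the $i$-th job to machine $i$ is well-behaved and optimal. Thus the difficulty of this instance depends entirely on the order, which suggests the following question.

> *What is the best competitive ratio of a well-behaved algorithm when the adversary chooses the jobs, but they arrive in uniformly random order?*

We always define well-behavior by workloads, as in [6] and in the hardness theorem of [13]. A stronger notion in [13] compares the values $L_i/s_i$, but random order cannot help there. For $m$ unit jobs and distinct speeds in $[1,2]$, that notion already forces strictly decreasing job counts on the nonempty machines, and hence ratio $\Omega(\sqrt m)$.

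### 1.2 Our Results

We first show that the cost remains polynomial.

**Theorem 1 (Hardness in Random Order).** *On any $m$ machines with distinct speeds in $[1,2]$, every well-behaved online algorithm, possibly randomized, has random-order competitive ratio at least $m^{1/3}/32$.*

Our main result is a matching upper bound for all speeds and sizes.

**Theorem 2.** *There is a randomized online algorithm that is well-behaved on every input and $O(m^{1/3})$-competitive in random order. It does not need the number of jobs. If machines may be run at announced speeds below their true speeds, the algorithm can be made truthful for jobs, for every outcome of its coins, with the same guarantee.*

Ignorance of the future is not the only obstacle. The next theorem uses essentially the jobs of [13].

**Theorem 3 (Hardness with Known Order).** *Consider $m$ machines with distinct speeds in $[1,2]$, and jobs of sizes $1+2^{\rho-m-1}$ for $\rho=1,\dots,m$. With probability $1-o(1)$ over the arrival order, every assignment that is well-behaved after each arrival has makespan $\Omega(m^{1/4})\cdot\mathsf{OPT}$.*

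**Our Technique.** For Theorem 1, we trace a chain of jobs backwards in time, from a slow machine to the fastest one. The gaps that these jobs leave between neighboring workloads telescope. A small makespan therefore requires a long chain of almost perfect fits, which random sizes are unlikely to provide.

For Theorem 2, consider $m$ jobs with sizes in $[1,2]$. A staircase of height about $\ell$ has only about $\ell$ steps, so it holds about $\ell^2$ jobs. We widen each step into a *tooth* of $\ell$ machines, so that the same height holds about $\ell^3$ jobs. A tooth is filled by rows of similar jobs.

The jobs in a row are not equal, and their errors could destroy the order inside the tooth. We prevent this with a tiny initial slope, and with occasional rows whose jobs are selected to cancel the errors. The slope must dominate the corrections, and the corrections must dominate the errors. The main observation is that *every* collection of sizes contains material for all three scales, which can be found by sorting its quantile intervals by length.

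Finally, we reduce general speeds to about $m^{1/3}$ fast machines, handled deterministically, and about $m^{2/3}$ further machines, run at one common speed.

### 1.3 Other Related Work

**Truthful Mechanisms.** Wang, Xu and Zhang [17] gave an $O(\log m)$-competitive mechanism that is truthful in expectation for both jobs and machines. It is well-behaved only in expectation. We borrow their device of placing a job before updating the estimate of the optimum. Our rule for the fast machines adapts Slow-Fit [3], and the use of lower announced speeds comes from [13].

**Random Order.** Random arrivals have been studied for makespan on identical machines [2], for unrelated machines [12], and for machine covering [1]. These works place no constraint on the order of the workloads.

**Probabilistic Ideas.** Our hardness proofs are first-moment arguments of the kind used for longest increasing subsequences [10]. Selecting a monotone subsequence online [16] resembles our problem with one job per machine and free rejection. Reducing discrepancy by accepting random samples selectively is known as online thinning [5], and our corrections use the same principle.

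## 2 Preliminaries

Let $[k]=\{1,\dots,k\}$. An algorithm is *well-behaved* if its schedule is well-behaved after every arrival, for every input and every outcome of its coins. It is *$c$-competitive in random order* if $\mathbb E[\mathsf{ALG}]\le c\cdot\mathsf{OPT}$ for every collection of jobs. The expectation is over the order and the coins. Here $\mathsf{ALG}$ is the algorithm's makespan, and $\mathsf{OPT}$ is the unconstrained offline optimum at the true speeds.

We call a workload vector *sorted* if $L_1\ge L_2\ge\cdots$, and we call $L_1$ its *height*. Sorted vectors are well-behaved. A sum of sorted vectors is sorted, and its height is the sum of their heights. We may therefore divide the jobs among several subroutines on the same machines, each of which counts only its own jobs.

We use the multiplicative Chernoff bounds, which also hold for sampling without replacement [11].

**Mechanism.** We use the model of [13] with public speeds. The mechanism first announces a speed $\sigma_i\le s_i$ at which machine $i$ will run. Each arriving job reports a size, and is given a machine and a charge. A job of true size $p$ that is placed on machine $i$ has cost $C_i+p/\sigma_i$ plus its charge, where $C_i$ is the publicly known current makespan of that machine. The mechanism is *truthful* if reporting $p$ always minimizes this cost.

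### 2.1 Monotone Assignments

The following lemma is the usual single-parameter argument [4, 15]; see [17] for selfish jobs.

**Lemma 4.** *Fix the history and the coins, and let $i(q)$ be the machine given to a job that reports $q$. If $\sigma_{i(q)}$ is non-decreasing in $q$, then there are nonnegative charges under which truthful reporting is optimal.*

*Proof.* Let $x(q)=1/\sigma_{i(q)}$ and $C=\max_iC_i$. Charge $C-C_{i(q)}+\int_0^q(x(y)-x(q))\,dy$, which is nonnegative. A job of size $p$ that reports $q$ has cost $C+(p-q)x(q)+\int_0^qx(y)\,dy$. This exceeds its truthful cost by $\int_p^q(x(y)-x(q))\,dy\ge0$. ∎

## 3 A Naïve Algorithm

Suppose that all sizes are at most $q$. The *staircase of width $w$* places each job on a machine $i\in[w]$ that minimizes $L_i+qi$. This is Graham's rule [9] with offsets.

**Lemma 5.** *The staircase is always sorted. After jobs of total size $V$, its height is at most $V/w+qw$.*

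*Proof.* If $i>1$ is chosen, then $L_i+q\le L_{i-1}$, so the order is preserved. If machine $1$ is chosen, then $L_1+q$ is at most the average of the values $L_i+qi$. This average is at most $V/w+qw$. ∎

For $m$ jobs with sizes in $[1,2]$, the best choice of $w$ gives height $O(\sqrt m)$. We will use the staircase only for jobs that are few or tiny.

## 4 Hardness of Well-behaved Schedules

In this section $2\ge s_1>\dots>s_m\ge1$, so well-behaved means sorted. There are $m$ jobs with sizes in $[1,2]$, so $\mathsf{OPT}\le2$. "Time $j$" is the moment just after the $j$-th job is placed, and $L_i(j)$ is the workload of machine $i$ at that time.

Both proofs use a parameter $1\le H\le m/2$ and the integer $d=\lceil m/H\rceil-1\ge m/(2H)$. If no machine has more than $H$ jobs at the end, then machine $d+1$ is nonempty.

### 4.1 Online Algorithms

**Proof of Theorem 1.** Let $H=m^{1/3}/4$. We may assume $H\ge1$, since the claim is trivial otherwise. Draw the sizes $p_1,\dots,p_m$ independently and uniformly from $[1,2]$, and fix the algorithm's coins. For $i\ge2$, let
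$$g_i(j)=L_{i-1}(j-1)-L_i(j-1)-p_j .$$
This is the gap that would remain if job $j$ went to machine $i$. Given $p_1,\dots,p_{j-1}$, it is uniform on an interval of length $1$.

Suppose that $L_1(m)\le H$. Let $j_{d+1}$ be a job on machine $d+1$. For $i=d+1,\dots,2$, let $j_{i-1}$ be the last job placed on machine $i-1$ before $j_i$. It exists because the workloads are sorted at time $j_i$. Then
$$g_i(j_i)=L_{i-1}(j_{i-1})-L_i(j_i)\ge0 .$$
These differences telescope. Hence there are indices $j_2<\dots<j_{d+1}$ with
$$g_i(j_i)\ge0\ \text{ for all } i,\qquad\sum_{i=2}^{d+1}g_i(j_i)\le H.\tag{1}$$

For any *fixed* increasing indices, the vector $(g_i(j_i))_i$ has density at most $1$. Thus (1) has probability at most $H^d/d!$, the volume of the simplex. A union bound over the indices gives
$$\Pr[L_1(m)\le H]\le\binom md\frac{H^d}{d!}\le\Big(\frac{e^2mH}{d^2}\Big)^d\le\Big(\frac{4e^2H^3}{m}\Big)^d\le2^{-d}.$$

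Since $s_1\le2$, we get $\mathbb E[\mathsf{ALG}]\ge H/4$. Conditioned on the set of sizes, the arrival order is uniform. So some fixed set of sizes has $\mathbb E[\mathsf{ALG}]\ge H/4\ge(m^{1/3}/32)\cdot\mathsf{OPT}$ in random order. ∎

### 4.2 Algorithms That Know the Order

**Proof of Theorem 3.** Let $H=m^{1/4}/9$, with $m$ large. Call $\rho$ the *rank* of the job of size $1+2^{\rho-m-1}$. Of two machines, the one with more jobs has the larger workload. If they have equally many jobs, the one holding the highest rank has the larger workload.

Suppose that an assignment is always sorted and gives machine $1$ at most $H$ jobs. Call $i$ a *step* at time $j$ if machine $i$ then has more jobs than machine $i+1$. The job counts are non-increasing in $i$, so there are at most $H$ steps at any time.

We choose one job from each of the machines $d+1,\dots,1$. We denote the arrival time and the rank of the job chosen from machine $i$ by $j_i$ and $\rho_i$. Start with any job on machine $d+1$. Given $j_{i+1}$, let $j'_i$ be the first time, no earlier than $j_{i+1}$, at which $i$ is not a step. If there is no such time, let $j'_i=m$. Choose the highest-ranked job that is on machine $i$ at time $j'_i$. This choice has two properties.

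- We have $j_i-j_{i+1}\le j'_i-j_{i+1}$, which is at most the number of times at which $i$ is a step. Thus $\sum_i(j_i-j_{i+1})^+\le Hm$.
- We have $\rho_i>\rho_{i+1}$ unless $i$ is a step at time $m$. Thus $\sum_i(\rho_{i+1}-\rho_i)^+\le Hm$.

Both sequences consist of distinct elements of $[m]$. By the two properties, each has total variation at most $2Hm+m\le3Hm$. By choosing the first term and then the signs and absolute values of the differences, we see that there are at most
$$m\,2^d\binom{\lfloor3Hm\rfloor}{d}\le m(12eH^2)^d$$
possibilities for each sequence.

A fixed pair of sequences agrees with the random order with probability $(m-d-1)!/m!\le(e/m)^{d+1}$. So the assignment exists with probability at most
$$em\,\big(144e^3H^4/m\big)^d\le em\,2^{-d}=o(1).$$
If it does not exist, every assignment that is always sorted has makespan more than $H/2$. ∎

## 5 Jobs of Similar Sizes

This section proves the main ingredient of Theorem 2.

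**Proposition 6.** *There is a constant $c_0$ such that, for all large $m$, some randomized online algorithm has the following properties on sequences of at most $m$ jobs with sizes in $[1,2]$. The length of the sequence need not be known.*

1. *Its workloads are always sorted, and it uses only machines $i\le m^{2/3}$.*
2. *In random order, its height is at most $c_0m^{1/3}$ with probability at least $1-m^{-2}$.*

**Proof Outline.** We describe a deterministic structure, the *comb*, which stays sorted on every input. We then use a sample to build a comb that absorbs a constant fraction of the later jobs, and we repeat on the remaining sizes. The heights of the resulting combs are bounded by the terms of a convergent series.

### 5.1 Combs

A comb has integer parameters $K,\ell\ge1$, and we put $A=32K$ and $\Gamma=80K$. It also has numbers $\omega,\delta$ with $0\le A\omega\le\delta\le1$, and numbers $a_1,\dots,a_\ell\in[1,2]$. Finally, it has the following pairwise disjoint sets of possible jobs.

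- **(P1)** *Bands* $X_1,\dots,X_{K\ell}$. Two sizes in the same band differ by at most $\omega$.
- **(P2)** Sets $D_t,U_t$ for $t\in[\ell]$. Sizes in $D_t$ lie in $[a_t-\delta,\,a_t-A\omega]$, and sizes in $U_t$ lie in $[a_t+A\omega,\,a_t+\delta]$.
- **(P3)** Sets $Y_1,\dots,Y_\ell$. Every size in $Y_u$ exceeds every size in $Y_{u+1}$ by at least $6\delta$.

For $t\in[\ell]$, *tooth* $t$ consists of machines $(t-1)\ell+1,\dots,t\ell$. A *pass* in a tooth gives one job to each of its machines, in order of index, as suitable jobs arrive. Several passes may be in progress in one tooth. Each pass has a *nominal size* in $[1,2]$, and there are three kinds.

- A *ramp pass* gives the $u$-th machine of the tooth a job from $Y_u$. Its nominal size is $1$.
- A *band pass* uses jobs from a single band. Its nominal size is the size of its first job.
- A *correction pass* in tooth $t$ has nominal size $a_t$. It gives a machine a job from $D_t$ if the machine's error was nonnegative when the pass was opened. Otherwise it gives the machine a job from $U_t$.

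Here the *error* of a machine is the sum, over its jobs from band and correction passes, of size minus nominal size. The *level* $Z_t$ of tooth $t$ is $\Gamma(t-1)$ plus the nominal sizes of all passes opened in it so far.

Jobs reach the comb in two ways. An *offered* job is taken only if an unfinished ramp or correction pass needs a job from that set next. A *delivered* job belongs to a band, and it joins the unfinished pass of that band. If the band has no such pass, one is opened in a tooth of minimum level.

The comb runs in consecutive time windows of two types.

- **Building.** At the start of window $v=1,\dots,\Gamma\ell$, open one pass in each tooth with $Z_t<v$. This is a ramp pass if it is the tooth's first pass, and a correction pass otherwise. No jobs are delivered.
- **Serving.** At the start of each later window, open one correction pass in every tooth. Jobs may be delivered.

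The comb *shuts down*, and takes no further jobs, in each of the following cases:

- a band is about to make its $(5\ell+1)$-st delivery in one window;
- a serving window ends in which some band made fewer than $\ell$ deliveries;
- a window ends with a ramp or correction pass unfinished.

**Lemma 7.** *The workloads of a comb are always sorted. After $W$ serving windows have begun, its height is $O(K(\ell+W))$.*

*Proof.* We bound in turn the differences between levels, the number of active passes, and the errors.

*Levels.* Call a tooth *started* once its first pass is opened. Tooth $t$ starts in building window $\Gamma(t-1)+1$. By induction, after the openings of building window $v$, every started tooth has $v\le Z_t<v+2$. So when building ends, all teeth are started and the *spread* $\max_tZ_t-\min_tZ_t$ is at most $2$.

Suppose that a serving window begins with spread at most $2$. Opening the correction passes raises each level by between $1$ and $2$, so the spread is then at most $3$. Opening a band pass cannot raise the spread above the larger of $2$ and its previous value.

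While the spread exceeds $2$, opening a band pass leaves the maximum level unchanged and brings the chosen tooth within $2$ of it. Hence the spread is at most $2$ after $\ell$ such openings. In a window that ends without shutdown, each of the $K\ell$ bands opens a pass. So the next window again begins with spread at most $2$. We conclude that the levels of started teeth always differ by at most $3$.

*Active passes.* At most $5K\ell$ band passes are opened in a window. Suppose that one tooth gets $x$ of them. Then they raise every level by at least $x-6$, so every tooth gets at least $(x-6)/2$ of them. Therefore $x\le10K+6\le16K$.

A band pass is finished by the end of the window after the one in which it was opened, unless the comb shuts down. So in any window, at most $A=32K$ band passes are active in a tooth, together with at most one other pass.

*Errors.* We claim that every error has absolute value at most $2\delta$ at the start of a window, and at most $3\delta$ at all times. Errors change only in windows in which the tooth has a correction pass. Consider such a window and a machine whose error starts in $[0,2\delta]$; the negative case is symmetric.

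Band jobs change this error by at most $A\omega\le\delta$ in total. The correction job changes it by an amount in $[-\delta,-A\omega]$. So the error stays in $[-2\delta,3\delta]$, and it ends in $[-2\delta,2\delta]$ if the correction pass is finished. This proves the claim.

*Order within a tooth.* Consider consecutive machines $i,i+1$ of one tooth. The ramp pass is finished before any other pass opens there. If it has not reached $i+1$, that machine is empty. Otherwise the ramp job of $i$ is larger than that of $i+1$ by at least $6\delta$. Every pass that has reached $i+1$ has also reached $i$, and the two errors differ by at most $6\delta$. Hence $L_i\ge L_{i+1}$.

*Order between teeth.* If tooth $t+1$ is not started, it is empty. Otherwise every workload in tooth $t$ is at least $Z_t-\Gamma(t-1)-2(A+1)-3\delta$. Every workload in tooth $t+1$ is at most $Z_{t+1}-\Gamma t+1+3\delta$. The first bound exceeds the second by at least $\Gamma-2A-12>0$.

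*Height.* We have $L_1\le Z_1+4$ and $Z_1\le\Gamma\ell+2+W(2+32K)$. ∎

### 5.2 Constructing Combs from a Sample

Give each job an independent uniform tag in $[0,1]$. We compare jobs by size and break ties by tag.

A sample $z_1<\dots<z_N$ divides all possible jobs into $N$ *cells* $(z_{i-1},z_i]$, where the first cell is extended all the way down and the last all the way up. Each cell contains exactly one sample job. The *span* of a set of cells is the smallest interval containing every size that those cells can hold. Its length is the *width* of the set. If one set of cells entirely precedes another, their spans share at most an endpoint.

We proceed in *rounds* $r=1,2,\dots$, starting with all $n_1=N$ cells. If $n_r\ge N^{2/3}$ cells remain, round $r$ has parameters
$$K=r^2,\qquad\ell=\Big\lfloor\frac{n_r^{1/3}}{100K}\Big\rfloor,\qquad B=1025K\ell,\qquad h=\Big\lfloor\frac{n_r}B\Big\rfloor,\qquad T=\Big\lceil\frac{4\ell N}h\Big\rceil .$$
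It defines one comb as follows.

1. Split the remaining cells, in order, into $B$ *slices* of $h$ or $h+1$ cells. The $K\ell$ narrowest slices are the bands, and $\omega$ is their largest width.
2. Split the other $1024K\ell$ slices, in order, into $8\ell$ *groups* of $4A$ slices. Let $\delta$ be the largest width among the $\ell$ narrowest groups.
3. In the $t$-th of these $\ell$ groups, let $D_t$ be the union of the first $A$ slices and $U_t$ the union of the last $A$ slices. Let $a_t$ be the midpoint of the span of the middle $2A$ slices.
4. List the other $7\ell$ groups from the largest jobs to the smallest. Let $Y_u$ be group number $7u$ in this list.

Property (P1) is immediate. Every slice in a group has width at least $\omega$, so the middle $2A$ slices together have width at least $2A\omega$. This gives (P2) and $A\omega\le\delta$. Six groups of width at least $\delta$ lie between $Y_u$ and $Y_{u+1}$, which gives (P3).

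We now remove the cells of the bands, and only those, and go to the next round. The cells that remain after the last round are *leftover*.

Let $N$ be large. By induction, each round removes between a $1/2050$ and a $1/2$ fraction of the remaining cells. So there are $O(\log N)$ rounds, and the number of leftover cells lies between $N^{2/3}/2$ and $N^{2/3}$. All rounds together have $O(N^{1/3})$ slices. In every round,
$$\ell\ge N^{1/5},\qquad h\ge N^{2/5},\qquad\ell=o(h),$$
and
$$\Gamma\ell T\le80K\ell\cdot\frac{5\ell NB}{n_r}=410000\,\frac{K^2\ell^3}{n_r}\,N\le N.\tag{2}$$

### 5.3 The Algorithm

Let $N_0=\lceil m^{2/3}\rceil$. For each $N\in\{N_0,2N_0,4N_0,\dots\}$ below $m$, *generation $N$* consists of the combs defined by using the first $N$ jobs as the sample.

Each comb has windows of $T$ consecutive arrivals, where $T$ is the parameter of its round. It starts building at arrival $N+1$, and by (2) it finishes by arrival $2N$. It then waits, and it serves during arrivals $2N+1,\dots,4N$. At any time, at most one generation is building and at most one is serving.

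Each job independently receives at most one *label*. For every $r\ge1$, the labels $(\text{build},r)$ and $(\text{serve},r)$ each have probability $1/(8r^2)$. A job is unlabeled with probability $1-\pi^2/24>1/2$. An arriving job is treated as follows.

1. If it is labeled, offer it to the round-$r$ comb that is currently in the indicated mode, if there is one.
2. If it has not been taken and it lies in a band of a serving comb, deliver it to that comb.
3. If it has still not been taken, give it to a staircase of width $\lceil m^{1/3}\rceil$ with $q=2$.

**Lemma 8.** *Suppose that more than $2N$ jobs arrive, in random order. With probability $1-\exp(-\Omega(N^{1/5}))$, no comb of generation $N$ shuts down, and only $O(N^{2/3})$ of the arrivals $2N+1,\dots,4N$ lie in its leftover cells.*

*Proof.* Condition on the set $P$ of the first $4N$ jobs, or of all jobs if there are fewer, and on their tags. Let $n=|P|\in(2N,4N]$. The sample is a uniformly random $N$-subset of $P$.

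*The sample is representative.* Cut the ordered list of cells at both ends of every slice of every round. Each slice, and also the leftover set, is a union of some of the resulting $O(N^{1/3})$ intervals.

Let $\mathcal F$ be the family of all unions of at most this many intervals of the ordered set $P$. This family does not depend on the sample, and $|\mathcal F|=\exp(O(N^{1/3}\log N))$. For $F\in\mathcal F$, the number $x_F$ of sample jobs in $F$ has mean $\mu_F=|F|N/n$. By the Chernoff bounds, the event
$$x_F\ge N^{2/5}\quad\text{and}\quad|\mu_F-x_F|>0.01\,x_F$$
has probability $\exp(-\Omega(N^{2/5}))$. By a union bound, with probability $1-\exp(-\Omega(N^{2/5}))$ it occurs for no $F$. Fix such a sample.

The fraction of non-sample jobs that lie in $F$ is
$$\frac{|F|-x_F}{n-N}=\frac{x_F}N+\frac{\mu_F-x_F}N\cdot\frac n{n-N}.$$
For a slice or the leftover set, $x_F$ is its number of cells, and this fraction lies between $0.98\,x_F/N$ and $1.02\,x_F/N$. This proves the statement about leftover cells.

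*Deliveries.* Given the sample, the other jobs of $P$ are in uniformly random order. Fix a comb and one of its windows. In a full window, the expected number of jobs from a given slice of that comb is between $3.9\ell$ and $4.2\ell$. So with probability $1-e^{-\Omega(\ell)}$, the window has at most $5\ell$ jobs from each slice and at least $\ell$ unlabeled jobs from each band. The upper bound also holds for a window that is cut short. Unlabeled band jobs are always delivered during serving, so the first two causes of shutdown are excluded.

*Offers.* Fix a full window and a sequence of at most $2\ell$ target sets, each a union of at least $A$ slices. Reveal the window one job at a time. Advance to the next target whenever a job lies in the current target and has the label that offers it to this comb.

Each slice contains at least $0.98h(n-N)/N\ge0.98h$ non-sample jobs, and $\ell=o(h)$. So as long as no slice has contributed more than $5\ell$ jobs to the window, each arrival advances with conditional probability at least
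$$A\cdot\frac{0.9h}N\cdot\frac1{8K}=\frac{3.6h}N .$$
A binomial variable with $T$ trials and this success probability has mean at least $14\ell$. Hence all targets are met with probability $1-e^{-\Omega(\ell)}$.

Apply this to the sequence $Y_1,\dots,Y_\ell$, and for each $t$ to the alternating sequence $D_t,U_t,D_t,U_t,\dots$ of length $2\ell$. The latter contains every word of length $\ell$ in $D_t,U_t$ as a subsequence. It therefore suffices for the correction pass in tooth $t$, whatever the errors are. Different teeth use disjoint correction sets, and at most one ramp pass is open in a window, so no two passes compete for a job. This excludes the third cause of shutdown.

A union bound over all combs and windows completes the proof, since $\ell\ge N^{1/5}$. ∎

**Proof of Proposition 6.** The workloads are sorted by Lemmas 5 and 7. Each comb uses $\ell^2\le m^{2/3}$ machines, and the staircase uses $\lceil m^{1/3}\rceil\le m^{2/3}$ machines.

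A comb of round $r$ has at most $2N/T+1\le h/(2\ell)+1$ serving windows. By Lemma 7, its height is
$$O(K\ell+n_r/\ell^2)=O(r^4n_r^{1/3}).$$
Since $n_r$ decreases geometrically, generation $N$ has total height $O(N^{1/3})$. All generations together have height $O(m^{1/3})$.

With probability at least $1-m^{-2}$, the conclusion of Lemma 8 holds for every generation that serves. In that case the staircase receives at most $2N_0+\sum_NO(N^{2/3})=O(m^{2/3})$ jobs. By Lemma 5, its height is $O(m^{1/3})$. ∎

## 6 A Well-Behaved Mechanism

We now allow arbitrary speeds and sizes. We may assume that $m$ is large, since otherwise we can put all jobs on machine $1$.

### 6.1 Rounded Speeds and Phases

Let
$$k=\lceil m^{1/3}\rceil,\qquad w=k+k^2\le m,\qquad\beta=(2c_0+3)k,\qquad\kappa=2\beta+8k .$$
Machines $1,\dots,k$ form the *head*, and machines $k+1,\dots,w$ form the *body*. The other machines are never used.

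Let $\bar s_i$ be $s_i$ rounded down to a power of $2$, and let $S_i=\bar s_1+\dots+\bar s_i$. We announce speed $\bar s_i$ for each head machine $i$, and the common speed $\bar s_w$ for all body machines.

Let $\hat p_j$ be $p_j$ rounded up to a power of $2$. After placing each job, we set the *estimate* $\Lambda$ to the least power of $2$ for which the jobs seen so far satisfy
$$\sum_{j:\ \hat p_j>\Lambda x}\hat p_j\ \le\ \Lambda\sum_{i:\ \bar s_i>x}\bar s_i\qquad\text{for all }x\ge0.\tag{3}$$
The estimate never decreases. Taking $x=\bar s_1$ shows that $\hat p_j\le\Lambda\bar s_1$ for every job seen so far.

Any $\Lambda\ge4\,\mathsf{OPT}$ satisfies (3). Indeed, the optimal schedule has makespan at most $\Lambda$ after the rounding, so it puts the jobs on the left side of (3) on the machines on the right side. Therefore the estimate is always less than $8\,\mathsf{OPT}$.

The first job goes to machine $1$. The other jobs are divided into *phases*, which are maximal runs of jobs that arrive under the same estimate. The jobs of a phase, except possibly the last one, together satisfy (3) with that estimate. Each phase is a separate subroutine, and from now on $L_i$ counts only the jobs of the current phase.

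**Mechanism $\mathcal M_{\rm Comb}$.** In a phase with estimate $\Lambda$, let $\theta=\Lambda\bar s_w$. A job is *small* if its size is at most $\theta$. Since $\theta$ is a power of $2$, this depends only on its rounded size.

The body *opens* once the rounded sizes of the small jobs already placed in the phase sum to at least
$$Q=\Lambda S_w+2k(\beta+k)\theta .$$
It *closes* for the rest of the phase once $L_{k+1}>(\beta-1)\theta$. A small job that arrives while the body is open goes to the body. Every other job goes to the head.

- *Head.* A job of size $p$ goes to the largest $i\in\{2,\dots,k\}$ with $L_i+p\le\min\{L_{i-1},\ \kappa\Lambda\bar s_i\}$. If there is no such $i$, it goes to machine $1$.
- *Body.* Jobs with $\hat p\le\theta/k$ go to a staircase of width $k^2$ with $q=\theta/k$. For each larger rounded size $z$, the jobs with $\hat p=z$ are cut into consecutive *batches* of $m$ jobs, of which the last may be shorter. Each batch goes to a fresh copy of the algorithm of Proposition 6, with sizes measured in units of $z/2$. All these subroutines treat machine $k+1$ as their first machine.

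### 6.2 Truthfulness and Well-behavior

Call a head machine $f$ *light* if $L_f\le(\kappa-k)\Lambda\bar s_f$.

**Lemma 9.** *Suppose that $f$ is light at some moment, and let $q\le\Lambda\bar s_f$. Then on each machine $i\le f$, the jobs of size at most $q$ have total size at most $L_f+kq$.*

*Proof.* This is clear for $i=f$. For $i<f$, consider the last such job placed on $i$. Let $p\le q$ be its size, and let $L'$ be the workloads just before it arrived.

We show that $L'_l\le L_f+(f-l)q$ for $l=f,f-1,\dots,i$. This holds for $l=f$. If it holds for some $l>i$, then
$$L'_l+p\le L_f+kq\le\kappa\Lambda\bar s_l .$$
The job did not fit on machine $l$, so we must have $L'_{l-1}<L'_l+p$. This gives the bound for $l-1$. Finally, $L'_i+p\le L_f+kq$. ∎

**Lemma 10.** *Mechanism $\mathcal M_{\rm Comb}$ is well-behaved. With the charges of Lemma 4, it is truthful.*

*Proof.* In each phase the head is sorted by its rule, and the body is a sum of sorted vectors. The closing rule ensures that $L_{k+1}\le\beta\theta$. It remains to show that $L_k\ge\beta\theta$ when the body opens.

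This is clear if machine $k$ is not light. If it is light, note that the head holds small jobs of total size at least $Q/2\ge k(\beta+k)\theta$. By Lemma 9 with $f=k$ and $q=\theta$, this total is at most $k(L_k+k\theta)$. Hence $L_k\ge\beta\theta$.

For truthfulness, observe that the estimate and the status of the body are fixed before a job reports. If the body is open, all reports up to $\theta$ receive speed $\bar s_w$, which is the lowest speed in use. In the head, the set of machines on which a job fits shrinks as its report grows. So the announced speed of its machine is non-decreasing in the report, and Lemma 4 applies. ∎

### 6.3 Competitive Ratio

We first show that the body rarely closes. We then show that machine $1$ is not overloaded as long as the body has not closed.

**Lemma 11.** *Condition on the sequence of rounded sizes. In any given phase, the body closes with probability at most $1/m$.*

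*Proof.* The rounded sizes determine the phases and the moment at which the body opens. Imagine that all later small jobs of the phase are sent to the body. The rounded sizes then also determine which positions of the sequence form each batch. Given the set of jobs in a batch, their order is still uniformly random, so Proposition 6 applies to each batch.

By (3), the small jobs of the phase, including possibly its last job, have total rounded size at most $\Lambda S_m+\theta$. So those sent to the body have total rounded size at most
$$\Lambda S_m+\theta-Q\le(m-w+1)\theta\le m\theta .$$
By Lemma 5, the staircase has height at most $m\theta/k^2+k\theta\le2k\theta$.

For a rounded size $z\in(\theta/k,\theta]$, let $V_z$ be the total rounded size of the body jobs with $\hat p=z$. They form at most $1+V_z/(mz)$ batches. In total there are at most $1+\log_2k+k\le m$ batches.

Hence, with probability at least $1-1/m$, every batch of rounded size $z$ has height at most $c_0kz/2$. In that case the body has height at most
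$$2k\theta+\frac{c_0k}2\sum_z\Big(z+\frac{V_z}m\Big)\le2k\theta+\frac{c_0k}2\cdot3\theta\le(\beta-1)\theta,$$
so it never closes. ∎

**Lemma 12.** *Consider the moment before the last job of a phase arrives. If the body has not closed, then $L_1\le\kappa\Lambda\bar s_1$.*

*Proof.* By (3) with $x=\bar s_w$, the jobs that are not small have total size at most $\Lambda S_w$. The small jobs in the head have total size at most $Q+\theta$. We also have $S_w\le(k+1)S_k$ and $k\theta\le\Lambda S_k$. So the total workload of the head is at most
$$(2\beta+4k+3)\Lambda S_k\le(\kappa-k)\Lambda S_k ,$$
and some head machine is light. Let $f$ be the first light machine, and let $q=\Lambda\bar s_f$. By Lemma 9, jobs of size at most $q$ contribute at most $\kappa\Lambda\bar s_f$ to each machine $i\le f$.

Let $I=\{i:\bar s_i>\bar s_f\}$. Each $i\in I$ precedes $f$, is not light, and has $\bar s_i\ge2\bar s_f$. So jobs larger than $q$ contribute more than $(\kappa/2-k)\Lambda\bar s_i\ge\Lambda\bar s_i$ to machine $i$. If $I$ were nonempty, summing over $I$ would contradict (3) with $x=\bar s_f$.

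Thus $\bar s_f=\bar s_1$. By (3), no job is larger than $q$, and so $L_1\le\kappa\Lambda\bar s_1$. ∎

**Proof of Theorem 2.** By Lemma 10, it remains to bound the makespan at the announced speeds. Running the machines at their true speeds can only reduce it.

Condition on the sequence of rounded sizes, and consider a phase with estimate $\Lambda$. It adds at most $\kappa\Lambda$ to the makespan of each of the machines $2,\dots,k$, and at most $\beta\Lambda$ to that of each body machine.

Apart from its last job, the phase adds at most $\kappa\Lambda$ to the makespan of machine $1$ if the body does not close, by Lemma 12. If the body closes, it adds at most $\Lambda S_m/\bar s_1\le m\Lambda$. By Lemma 11, the expected contribution of the phase to the overall makespan is at most $(\kappa+1)\Lambda$, not counting a last job placed on machine $1$.

The first job of the input and the last job of each phase have processing time on machine $1$ at most the estimate computed just after them. Let $\Lambda^*<8\,\mathsf{OPT}$ be the final estimate. The estimates of the phases are distinct powers of $2$, so they sum to at most $2\Lambda^*$. These exceptional jobs therefore contribute at most $3\Lambda^*$. Altogether,
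$$\mathbb E[\mathsf{ALG}]\le(2\kappa+5)\Lambda^*=O(m^{1/3})\cdot\mathsf{OPT}.\qquad∎$$

## 7 Conclusion

We have shown that keeping workloads ordered by speed has optimal competitive ratio $\Theta(m^{1/3})$ under random arrivals, in contrast to the lower bound $\Omega(\sqrt m)$ for adversarial arrivals. When the mechanism may announce lower speeds, truthfulness for jobs does not change the order of this ratio. We have not tried to optimize the constants in the upper bound, and they are large.

Two questions remain open. Our mechanism makes a job indifferent among the body machines by giving them one speed, and we do not know whether ratio $O(m^{1/3})$ can be achieved truthfully when every machine must run at its true speed. Also, when the random order is known in advance, Theorems 2 and 3 place the optimal ratio between $\Omega(m^{1/4})$ and $O(m^{1/3})$, and its exact order is unknown.
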